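# The Value of Hierarchy in Sparse and Graph-Regularized Deep Nonnegative Matrix Factorization: Separating the $\ell_{2,1}$-norm from the $\ell_1$-norm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Deep nonnegative matrix factorization (DNMF) is intended to extract a hierarchy of features. However, its fitting error depends only on the product of the factors, so any preference for a hierarchy must come from the regularization. We ask how strong this preference can be in the $\ell_{2,1}$-SSGDNMF method and in its element-wise counterpart $\ell_1$-SGDNMF. To measure it, we define the hierarchy gain: the factor by which the optimal objective value grows when all middle factors are forced to be diagonal. For $N$ factors and $m$ features, we prove three results. Without nonnegativity constraints, the gain of the $\ell_{2,1}$ model is exactly one. For $\ell_1$-SGDNMF, the gain is at most $N-1$ for all data and graphs, and this linear order is sharp. For $\ell_{2,1}$-SSGDNMF, the worst-case gain is polynomial in $m$ at every fixed depth $N\ge3$. In particular, with three factors a hierarchy can at most halve the $\ell_1$ objective, whereas it can divide the $\ell_{2,1}$ objective by $m^{1/125}$. Both lower bounds hold for the nearest-neighbor heat kernel graph of the data.**

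***Index Terms*—Deep nonnegative matrix factorization, group sparsity, graph regularization, depth separation, common information**

## I. Introduction

Nonnegative matrix factorization (NMF) describes data as additive combinations of parts [2]. DNMF replaces its two factors by a longer product, so that the parts in one layer are assembled from those in the preceding layer [3], [4]. A longer product alone does not fit the data better, because neighboring factors can be multiplied together [5]. Therefore, the choice of regularization decides whether a deep model differs from a shallow one.

Yang [1] recently proposed $\ell_{2,1}$-SSGDNMF, which applies a graph penalty to the last factor and penalizes the Euclidean norms of the rows of the other factors. That paper argues that such group sparsity captures interactions between features which the $\ell_1$-norm misses. It supports this argument by clustering experiments against the element-wise variant $\ell_1$-SGDNMF, using three factors.

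However, these experiments do not show whether either objective rewards a hierarchy at all. If the middle factors are diagonal, each latent feature passes through the layers without being combined with any other, and the result is an ordinary NMF. We call such a factorization *flat*. This leads to the following question.

*How much can a hierarchy improve on the best flat factorization, and does the answer distinguish the $\ell_{2,1}$-norm from the $\ell_1$-norm?*

We show that it does. Under the $\ell_1$-norm the improvement is bounded in terms of the depth alone, while under the $\ell_{2,1}$-norm it is unbounded already for three factors.

### A. Contributions

Our contributions are the following.

(1) We define the hierarchy gain and show that it equals one for the $\ell_{2,1}$ model with signed factors. Thus any gain in that model is caused by nonnegativity.

(2) We prove that the worst-case gain of $\ell_1$-SGDNMF is $\Theta(N)$. The upper bound $N-1$ is independent of the data, the graph and the regularization parameters.

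(3) We prove that the worst-case gain of $\ell_{2,1}$-SSGDNMF lies between $m^{1/(50N-25)}$ and $m$ for large $m$. To our knowledge, this is the first unbounded separation between deep and flat NMF under a norm penalty.

Section II fixes the notation and Section III reviews related work. Section IV defines the hierarchy gain, Section V states the results, and Section VI concludes. All proofs are given in the Supplementary Material after the references.

## II. Notations

The columns of $X\in\mathbb R_+^{m\times R}$ are the samples. As in [1], the $p$-nearest neighbor heat kernel graph has weights

$$w_{ij}=\exp(-\|X_{:,i}-X_{:,j}\|_2^2) \tag{1}$$

if either sample is among the $p$ nearest other samples of the other one, and $w_{ij}=0$ otherwise. Its Laplacian $L$ satisfies $h^TLh=\sum_{i<j}w_{ij}(h_i-h_j)^2$. Logarithms are natural. Table I lists the remaining notation.

Table I: Notation

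| Notation | Definition |
|---|---|
| $[N]$ | $\{1,\dots,N\}$ |
| $A_{(N)}$ | the factors $(A_1,\dots,A_N)$, where $N\ge3$ |
| $\Vert A\Vert_1$ | sum of the absolute values of the entries |
| $\Vert A\Vert_{2,1}$ | sum of the Euclidean norms of the rows |
| $\Vert A\Vert_\diamond$ | either of these two norms |
| $\Vert A\Vert_L$, $\Vert h\Vert_L$ | $\mathrm{Tr}(ALA^T)^{1/2}$, $(h^TLh)^{1/2}$ |
| $\omega$ | $N-\frac12$ |
| $z_+$ | $\max(z,0)$ |

## III. Preliminaries

The two models compared in [1] minimize

$$J_\diamond(A_{(N)})=\frac12\Big\|X-\prod_{i=1}^NA_i\Big\|_F^2+\frac\alpha2\|A_N\|_L^2+\sum_{i=1}^{N-1}\lambda_i\|A_i\|_\diamond,\qquad A_i\ge0. \tag{2}$$

The $\ell_{2,1}$-norm gives $\ell_{2,1}$-SSGDNMF and the $\ell_1$-norm gives $\ell_1$-SGDNMF. As in the experiments of [1], the last factor has no sparsity penalty. We assume $\alpha,\lambda_i>0$.

For signed factors, the effect of such penalties is well understood. Squared Frobenius penalties induce a Schatten quasi-norm of the product, and the singular value decomposition gives an optimal flat factorization [6]. Group penalties on two factors also induce Schatten quasi-norms [7]. These arguments rotate the latent features, so they do not preserve nonnegativity.

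Rescaling does preserve nonnegativity. It is used in [8] to derive the implicit penalties of nonnegative low-rank models, and in [9] to compare norms of neural networks. We use the same balancing idea. However, rescaling does not change which features are connected, so by itself it cannot compare a hierarchy with a flat factorization.

Our main lower bound draws on information theory. Wyner's common information [10] measures the size of approximate nonnegative decompositions and is closely related to nonnegative rank [11]. Its exact counterpart was introduced in [12], and Yu and Tan [13] proved that it can be strictly larger. They observed that a rank-one term covering many typical entries must also cover some unusually small entries, which limits its weight. We borrow this idea. Their separation compares exact and approximate decompositions of a product distribution, whereas we must compare two exact factorizations of one matrix under one penalty. For this purpose we restrict a Gaussian channel to a random code whose rate is slightly above Wyner's rate.

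## IV. The Proposed Hierarchy Gain

We call $A_{(N)}$ **flat** if $A_2,\dots,A_{N-1}$ are square diagonal matrices. The **hierarchy gain** of Eq. (2) is

$$G_\diamond=\frac{\inf\{J_\diamond(A_{(N)}):A_{(N)}\text{ is flat}\}}{\inf J_\diamond(A_{(N)})}, \tag{3}$$

with $0/0=1$. Both infima range over all finite inner dimensions, so $G_\diamond\ge1$.

**Remark 1.** *(i) Flat factorizations represent every nonnegative matrix, and both infima use the same objective. Thus Eq. (3) isolates the value of combining features across layers.*

*(ii) The flat competitor may use entirely new features, and any number of them. A large gain therefore cannot be removed by making the flat model wider.*

## V. Analysis of the Hierarchy Gain

### A. Signed factors

We first remove the nonnegativity constraints. The following statement is a variant of the Schatten norm arguments in [6], [7].

**Theorem 1.** *If the factors may have arbitrary signs, then $G_{2,1}=1$ for all $X$, $L$, $\alpha$ and $\lambda_i$.*

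### B. Element-wise sparsity

Next, we determine the order of the largest gain of $\ell_1$-SGDNMF.

**Theorem 2.** *(i) For every $X\ge0$, every graph Laplacian and all parameters, $G_1\le N-1$.*

*(ii) For every $N\ge3$ and $p\ge1$, there are parameters and a matrix $X$ with entries in $[0,1]$ such that, for the graph in Eq. (1), $G_1\ge N/22000$.*

For (i), we assign each path through the layers to its heaviest hidden unit. For (ii), we construct a layered graph of small total weight in which many vertices are needed to meet all heavy paths.

### C. Group sparsity

Our main result shows that no bound in terms of $N$ alone holds for $\ell_{2,1}$-SSGDNMF.

**Theorem 3.** *(i) For every $X\in\mathbb R_+^{m\times R}$, every graph Laplacian and all parameters, $G_{2,1}\le m$.*

*(ii) Fix $N\ge3$ and $p\ge1$. For every sufficiently large $m$, there are parameters and a matrix $X\in[0,1]^{m\times R}$ with $R\le m^{O(1)}$ such that, for the graph in Eq. (1),*

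$$G_{2,1}\ge m^{1/(50N-25)}.$$

Part (ii) rests on the following theorem about nonnegative matrices.

**Theorem 4.** *There is an absolute constant $c_0>0$ such that, for every sufficiently large $k$, some $M\in\mathbb R_+^{k\times n}$ with $n\le k^{O(1)}$ has both of the following properties.*

*(i) $M=BC$ for nonnegative matrices of inner dimension $k^{O(1)}$, where every row of $B$ has Euclidean norm at most one and $\|C\|_F\le k^{1/2-0.0202}$.*

*(ii) If the submatrix formed by a set $I$ of rows of $M$ is a sum of nonnegative rank-one matrices $T_l$, then for every $q\ge2$,*

$$\sum_l\|T_l\|_F^{1/q}\ge\frac{c_0|I|}{\log^3k}.$$

**Remark 2.** *(i) Part (i) gives a nonnegative decomposition with $\sum_l\|T_l\|_F\le k^{0.98}$, so it bounds the nonnegative nuclear norm [14] of $M$. By the Cauchy–Schwarz inequality, the singular value decomposition then has $\sum_l\|T_l\|_F^{1/2}\le k^{0.99}$. By part (ii), every nonnegative decomposition needs $k^{1-o(1)}$.*

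*(ii) The separation also holds for the weight decay penalty $\frac12\sum_i\|A_i\|_F^2$ when $N\ge4$. A flat nonnegative factorization of $M$ costs at least $\frac N2\sum_l\|T_l\|_F^{2/N}\ge k^{1-o(1)}$. After rescaling, $(I_k,\dots,I_k,B,C)$ costs at most $\frac N2k^{1-0.04/N}$. Thus the optimality of flat factorizations in [6] fails by a polynomial factor under nonnegativity.*

## VI. Conclusion

We measured how much a hierarchy can improve the objectives of $\ell_1$-SGDNMF and $\ell_{2,1}$-SSGDNMF. The worst-case gain is $\Theta(N)$ for the former and $m^{\Theta(1)}$ at fixed depth for the latter. The latter gain disappears for signed factors. This gives a precise sense in which group sparsity, together with nonnegativity, rewards interactions between features more than element-wise sparsity can.

The lower bounds concern constructed data, small regularization parameters and wide hidden layers. They make no claim about clustering accuracy. The optimal exponent in Theorem 3 remains open.

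## Supplementary Material

### A. Two reductions

Define the normalized penalty

$$P(A_{(N)})=\sum_{i<N}\|A_i\|_\diamond+\tfrac12\|A_N\|_L^2.$$

A *rescaling* multiplies the factors by positive scalars whose product is one. It preserves both the matrix product and flatness.

**Lemma 1.** *(i) A rescaling turns the regularization in Eq. (2) into $\kappa P$, where $\kappa^\omega=\sqrt\alpha\prod_{i<N}\lambda_i$.*

*(ii) The infimum of $P$ over rescalings is $\omega\big(\|A_N\|_L\prod_{i<N}\|A_i\|_\diamond\big)^{1/\omega}$.*

*(iii) If $M=\sum_la_lh_l^T$ with $a_l,h_l\ge0$, then for every $\delta>0$ it has a flat nonnegative factorization with*

$$P\le\omega\sum_l(\|a_l\|_1\|h_l\|_L)^{1/\omega}+\delta.$$

*Conversely, for the $\ell_1$-norm, a flat factorization with rank-one terms $a_lh_l^T$ has $P\ge\omega\sum_l(\|a_l\|_1\|h_l\|_L)^{1/\omega}$.*

*Proof.* For (i), substitute $A_i=(\kappa/\lambda_i)A_i'$ for $i<N$ and $A_N=\sqrt{\kappa/\alpha}\,A_N'$. Part (ii) is the arithmetic–geometric mean inequality with weights $1,\dots,1,\frac12$. If one of the norms vanishes, scaling that factor up makes $P$ tend to zero. For (iii), the $\ell_1$ penalty of a flat factorization is the sum of the penalties of its chains of width one. Apply (ii) to each chain and use $\|A\|_{2,1}\le\|A\|_1$. ∎

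By (i), to prove $G_\diamond\le K$ for some $K\ge1$, it suffices to replace every factorization by a flat one with the same product and penalty at most $KP+\delta$.

For the lower bounds, let $P_{\rm deep}(M)$ and $P_{\rm flat}(M)$ be the infima of $P$ over exact nonnegative factorizations of $M$ and over flat ones, **with $L$ replaced by the identity**. For $M\ne0$, Lemma 1(ii) shows that both are positive and homogeneous of degree $1/\omega$.

**Lemma 2.** *For every nonzero $M\in\mathbb R_+^{k\times n}$ and $p\ge1$, there are parameters and $X\in[0,1]^{(k+1)\times(p+1)n}$ such that, for the graph in Eq. (1),*

$$G_\diamond\ge\frac{P_{\rm flat}(M)}{3P_{\rm deep}(M)}.$$

*Proof.* We first show that $P_{\rm flat}$ is lower semicontinuous. In a flat factorization, minimize the trace of $A_2$ while keeping the other factors and the product fixed. This linear program has $kn$ equality constraints, so some optimum has at most $kn$ nonzero entries. Hence width $kn$ suffices. At this width the sublevel sets of $P$ are compact, which proves the claim.

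Scale $M$ so that its columns have norm less than $1/n$. For each $j\in[n]$, let $X$ contain a group of $p+1$ columns: one equal to $(M_{:,j};\,j/n)$ and $p$ equal to $(0;\,j/n)$. Distances are less than $1/n$ within a group and at least $1/n$ between groups. Thus the graph is a disjoint union of cliques with weights in $[e^{-1},1]$. Set $\lambda_i=\kappa$ and $\alpha=\kappa/p$.

Given a factorization of $M$, extend $A_N$ by zeros on the added columns. Its graph penalty is at most $\frac\kappa2\|A_N\|_F^2$. The last row of $X$ is constant on each clique, so one further chain represents it at arbitrarily small cost. Therefore $\inf J_\diamond\le\kappa P_{\rm deep}(M)$.

Suppose that, along a sequence $\kappa\to0$, there are flat factorizations with $J_\diamond\le\kappa P_{\rm flat}(M)/3$. Their products converge to $X$. Delete the last row of $A_1$. Replace each row $h$ of $A_N$ by the vector $h'$ with entries $(h_j-\bar h_j)_+$, where $h_j$ is its value on the first column of group $j$ and $\bar h_j$ is its mean on the other $p$ columns. By convexity, $\|h\|_L^2\ge(p/e)\|h'\|_2^2$. The new flat factorizations therefore have $P\le(e/3)P_{\rm flat}(M)$ with $L$ replaced by the identity.

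Since $h_j-\bar h_j\le h_j'\le h_j$ and all factors are nonnegative, their products converge to $M$. This contradicts lower semicontinuity, so every sufficiently small $\kappa$ works. ∎

### B. Proof of Theorem 1

Take a singular value decomposition $A_2\cdots A_{N-1}=U\Sigma V^T$ with $\Sigma$ square. Use $A_1U$ and $V^TA_N$ as the outer factors and $\Sigma^{1/(N-2)}$ as each middle factor. Then $\|A_1U\|_{2,1}\le\|A_1\|_{2,1}$ and $\|V^TA_N\|_L\le\|A_N\|_L$.

Writing a matrix as the sum of its rows shows that its nuclear norm satisfies $\|A\|_*\le\|A\|_{2,1}$. Hölder's inequality for Schatten quasi-norms then gives

$$\big(\mathrm{Tr}\,\Sigma^{1/(N-2)}\big)^{N-2}\le\prod_{i=2}^{N-1}\|A_i\|_*\le\prod_{i=2}^{N-1}\|A_i\|_{2,1}.$$

The product of the norms has not increased, so Lemma 1 proves the theorem. ∎

### C. Proof of Theorem 2

*1) Upper bound:* View a factorization as a weighted layered graph, with hidden layer $j$ between $A_j$ and $A_{j+1}$. We may assume that the product is nonzero and delete the hidden units that lie on no positive input–output path. We may also assume that $L$ is positive definite, by replacing it with $L+\delta I$ and letting $\delta\to0$ at the end.

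Multiply the incoming weights of each hidden unit $v$ by $e^{z_v}$ and its outgoing weights by $e^{-z_v}$. This preserves the product. On a sublevel set of $P$, a path from an input to $v$ bounds $z_v$ above, and a path from $v$ to an output bounds it below. Hence $P$ attains its minimum over $z$.

At this minimum, differentiation in $z_v$ shows that the total incoming weight $t_v$ equals the total outgoing weight of $v$. In the last hidden layer it instead equals the squared $L$-norm of the row of $A_N$ at $v$. Consequently, $\sum t_v$ has the same value $\Lambda$ in every hidden layer, and $P=\omega\Lambda$.

Order all hidden units by increasing $t_v$, breaking ties arbitrarily. Let $a_v$ list, for each input, the total weight of the paths from that input to $v$ whose other hidden units precede $v$ in this order. Define $h_v$ in the same way for paths from $v$ to the outputs. Every input–output path has a unique largest hidden unit, so

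$$\prod_iA_i=\sum_va_vh_v^T.$$

If $v$ lies in layer $j$, summing backward and forward from $v$ gives

$$\|a_v\|_1\le t_v^{\,j},\qquad\|h_v\|_L\le t_v^{\,N-1-j}\,t_v^{1/2}.$$

By Lemma 1(iii), there is a flat factorization whose penalty is at most $\omega\sum_vt_v=(N-1)P$, up to an arbitrarily small error. This proves (i).

*2) Construction for the lower bound:* Let $z$ be a large multiple of four. Layer $i\in\{0,\dots,N\}$ consists of blocks $V_{i,1},\dots,V_{i,N+1}$, each with $z$ vertices. Join every pair $V_{i-1,j}$, $V_{i,j'}$ by 20 independent uniformly random perfect matchings, with edge weight $(jj')^{-2}$.

For one such pair, the probability that some two subsets of size $z/4$ have no edge between them is at most $4^z(3/4)^{5z}\to0$. A prescribed cycle of length $\ell$, with a prescribed matching for each edge, occurs with probability at most $(z-\ell)^{-\ell}$. Hence the expected number of cycles of length at most $4N+1$, including double edges, is bounded as $z\to\infty$.

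Fix an outcome in which all these pairs of subsets are joined and at most $z/4$ vertices lie on short cycles. Delete those vertices. Let $A_i$ be the weighted adjacency matrix between the remaining vertices of layers $i-1$ and $i$, and let $M=\prod_iA_i$. The entries of $A_i$ are at most one and $\|A_i\|_1\le20(\pi^2/6)^2z\le55z$. Therefore

$$P_{\rm deep}(M)\le55\omega z. \tag{4}$$

Each positive entry $M_{xy}$ is the weight of a unique path $\pi_{xy}$ of length $N$.

*3) Rank-one terms:* Let $M=\sum_la_lh_l^T$ be a nonnegative decomposition, and let $S\times S'$ be the support of one nonzero term. We claim that the paths $\pi_{xy}$ with $(x,y)\in S\times S'$ share a vertex.

Their union has radius at most $2N$ about any point of $S$. A cycle in it would give a cycle of length at most $4N+1$, so it is a tree. If $\pi_{xy}$ and $\pi_{x'y'}$ were disjoint, then in this tree $\mathrm{dist}(x,y')+\mathrm{dist}(x',y)>2N$, although both distances equal $N$. Pairwise intersecting subtrees of a tree have a common vertex, which proves the claim. Choose such a vertex $v(l)$.

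Put $f(v)=\sum_{l:\,v(l)=v}(\|a_l\|_1\|h_l\|_2)^{1/\omega}$. Since $\omega\ge1$,

$$M_{xy}\le\sum_{v\in\pi_{xy}}f(v)^\omega. \tag{5}$$

Suppose that fewer than $Nz/2$ vertices have $f(v)\ge1/64$. Mark these vertices and the deleted ones. Fewer than $(N+1)z/2$ vertices are marked. Thus each layer $i$ has a first block $V_{i,j_i}$ with fewer than $z/2$ marks, and $\sum_i(j_i-1)\le N$. In particular, $\prod_ij_i\le2^N$.

By induction, at least $z/4$ vertices of $V_{i,j_i}$ are reachable from layer zero along unmarked vertices of the chosen blocks. Indeed, fewer than $z/4$ vertices of the next block have no neighbor in the current reachable set, and fewer than $z/2$ are marked.

Hence some unmarked path has weight at least $\prod_ij_i^{-4}\ge2^{-4N}$. But Eq. (5) bounds its weight by $(N+1)2^{-6N+3}<2^{-4N}$, a contradiction. Lemma 1(iii) now gives $P_{\rm flat}(M)\ge\omega Nz/128$. By Eq. (4) and Lemma 2, $G_1\ge N/21120$. ∎

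### D. Proof of Theorem 4

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. We use the following standard facts [15], [16].

- **(F1)** For probability measures $\nu,\nu'$, we have $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\nu')+\log\mathbb E_{\nu'}e^f$.
- **(F2)** If $\psi$ is $\sqrt d$-Lipschitz, then $\log\mathbb E_\gamma e^{\theta\psi}\le\theta\,\mathbb E_\gamma\psi+\theta^2d/2$.
- **(F3)** If a set $S$ of $s$ points has pairwise squared distances at least $d$, then $\mathbb E_\gamma\max_{x\in S}\langle x,y\rangle\ge(1-o(1))\sqrt{d\log s}$ as $s\to\infty$. This is the Sudakov–Fernique comparison with $s$ independent $\mathcal N(0,d/2)$ variables.

Set

$$\rho=0.04,\qquad r=0.043,\qquad d=\lceil(\log k)/r\rceil.$$

Let $\eta\in(0,\rho)$ be a small absolute constant, fixed in step 6, and let $\varepsilon=\eta^2/16$. Below, $o(1)$ refers to $k\to\infty$ and is uniform over $I$, $q$ and the decomposition.

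*1) The rows:* There is a set $\mathcal C\subset\{\pm1\}^d$ of $k$ points with pairwise squared distances at least $d$ such that, for all $v\ne0$ and $z>0$,

$$\#\{x\in\mathcal C:\langle x,v\rangle\ge z\}\le2k\,e^{-z^2/(2\|v\|_2^2)}+2d^2. \tag{6}$$

To see this, choose the points independently and uniformly. By Hoeffding's inequality, some pair has inner product greater than $d/2$ with probability at most $k^2e^{-d/8}=o(1)$.

The number $Z$ of points in a fixed halfspace is binomial, and $\mathbb Ee^Z\le e^{2\mathbb EZ}$. Hence $Z>2\mathbb EZ+2d^2$ has probability at most $e^{-2d^2}$. Halfspaces have VC dimension $d+1$, so they cut out at most $(2^d+1)^{d+1}\le e^{d^2}$ subsets of the cube. A union bound, together with Hoeffding's bound on $\mathbb EZ$, gives Eq. (6).

*2) The matrix:* Define the Gaussian measures

$$Q=\mathcal N(0,\rho I_d),\qquad Q_x=\mathcal N(\rho x,\rho I_d),\qquad K_w=\mathcal N(w,(1-\rho)I_d).$$

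If $w\sim Q_x$ and then $y\sim K_w$, we have $y\sim\mathcal N(\rho x,I_d)$. By the law of large numbers, in probability,

$$\frac1d\log\frac{dQ_x}{dQ}(w)\to\frac\rho2=0.02,\qquad\frac1d\log\frac{dK_w}{d\gamma}(y)\to\frac{\rho^2-\log(1-\rho)}2<0.02122,$$

and $\|y\|_2^2/d\to1+\rho^2$. By symmetry, this convergence is uniform in $x$.

Let $b(x,w)$ equal $\frac{dQ_x}{dQ}(w)$ when this is at most $e^{0.02002d}$, and zero otherwise. Let $c(w,y)$ equal $\frac{dK_w}{d\gamma}(y)$ when this is at most $e^{0.02123d}$ and $\|y\|_2\le2\sqrt d$, and zero otherwise. Then

$$F_0(x,y):=\int b(x,w)c(w,y)\,dQ(w)\le e^{\rho\langle x,y\rangle-\rho^2d/2},$$

and $\int F_0(x,y)\,d\gamma(y)=1-o(1)$.

Let $\Delta_1,\dots,\Delta_n$ be the cells of a cubic grid of side $\varepsilon$ that meet the ball of radius $2\sqrt d$. They lie in the ball of radius $3\sqrt d$, so comparing volumes gives $n=e^{O(d)}=k^{O(1)}$. Define

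$$M_{xj}=\gamma(\Delta_j)^{-1/2}\int_{\Delta_j}F_0(x,y)\,d\gamma(y),\qquad x\in\mathcal C,\ j\in[n].$$

The map $h\mapsto\sum_jh_j\gamma(\Delta_j)^{-1/2}\mathbf 1_{\Delta_j}$ is an isometry from $\mathbb R^n$ into $L^2(\gamma)$ that preserves nonnegativity. It sends row $x$ of $M$ to the function $F(x,\cdot)$ obtained by averaging $F_0(x,\cdot)$ on each cell. Since $\langle x,y\rangle$ varies by at most $\varepsilon d$ on a cell,

$$F(x,y)\le e^{\varepsilon d}e^{\rho\langle x,y\rangle-\rho^2d/2},\qquad\frac12\le\int F(x,y)\,d\gamma(y)\le1. \tag{7}$$

*3) Proof of (i):* Put $c_j(w)=\gamma(\Delta_j)^{-1/2}\int_{\Delta_j}c(w,y)\,d\gamma(y)$, so that $M_{xj}=\int b(x,w)c_j(w)\,dQ(w)$. The truncations and the Cauchy–Schwarz inequality give

$$\int b(x,w)^2\,dQ(w)\le e^{0.02002d},\qquad\sum_jc_j(w)^2\le e^{0.02123d}.$$

By Carathéodory's theorem, we can replace $Q$ by a probability measure $\sum_i\pi_i\delta_{w_i}$ on at most $kn+k+1$ points without changing the integrals of the functions $b(x,\cdot)c_j$ and $b(x,\cdot)^2$. Set

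$$B_{xi}=e^{-0.01001d}\sqrt{\pi_i}\,b(x,w_i),\qquad C_{ij}=e^{0.01001d}\sqrt{\pi_i}\,c_j(w_i).$$

Then $M=BC$, the rows of $B$ have norm at most one, and $\|C\|_F\le e^{0.020625d}$. Since $0.020625/r<0.4797$, this proves (i).

*4) Most of the mass lies in aligned terms:* Take a decomposition as in (ii), with $I$ nonempty. Under the isometry, write each nonzero term as $\tau\,\mu(x)g(y)$. Here $\tau>0$ is its mass, $\mu$ is a probability vector on $I$, and $\nu=g\gamma$ is a probability measure. The function $g$ is a step function with bounded support. Let $\bar y$ be the mean of $\nu$. Call the term *aligned* if

$$\mu\{x:|\langle x,\bar y\rangle-\rho d|\le\eta d\}\ge\tfrac12.$$

Put $\phi(x,y)=(|\langle x,y\rangle-\rho d|-\eta d/2)_+$. Under $\mathcal N(\rho x,I_d)$, the variable $\langle x,y\rangle-\rho d$ has law $\mathcal N(0,d)$. Hence Eq. (7) gives

$$\sum_{x\in I}\int\phi F\,d\gamma\le|I|\,e^{\varepsilon d}\sqrt d\,e^{-\eta^2d/8}=o(|I|).$$

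Since $\phi$ is convex in $y$, Jensen's inequality shows that a term which is not aligned contributes at least $\tau\eta d/4$ to the left side. Such terms therefore have total mass $o(|I|)$. By Eq. (7),

$$\sum_{l\text{ aligned}}\tau_l\ge|I|/4. \tag{8}$$

It remains to prove that every aligned term $T$ satisfies

$$\|T\|_F\ge\Big(\frac{\tau}{4d^3}\Big)^q. \tag{9}$$

Indeed, Eqs. (8) and (9) give $\sum_l\|T_l\|_F^{1/q}\ge|I|/(16d^3)$, which is (ii).

*5) Terms concentrated on few rows:* Fix an aligned term. Sort the values of $\mu$ on the slab $|\langle x,\bar y\rangle-\rho d|\le\eta d$ in decreasing order. Their sum is at least $\frac12$, while $\sum_{s\le k}1/(sd)<\frac12$. Thus, for some $s\ge1$, the slab contains a set $S$ of $s$ points on which $\mu\ge1/(sd)$.

Let $D=\mathbb E_\nu\log g=\mathrm{KL}(\nu\|\gamma)\ge0$. Jensen's inequality gives $\int g^2d\gamma\ge e^D$, so

$$\|T\|_F=\tau\|\mu\|_2\|g\|_{L^2(\gamma)}\ge\frac\tau d\exp\Big(\frac{D-\log s}2\Big). \tag{10}$$

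Suppose $s\le4d^2$. Equation (7) gives $\tau\mu(x)\le1$, so $\tau\le sd\le4d^3$. Then Eq. (10) gives

$$\|T\|_F\ge\frac{\tau}{2d^2}\ge\Big(\frac{\tau}{4d^3}\Big)^q.$$

*6) Terms spread over many rows:* Suppose $s>4d^2$, and put

$$\zeta=\frac{\log(s/4)}d>0,\qquad u=\frac{\|\bar y\|_2^2}{2d}>0,\qquad t=1+\frac1{2(q-1)}\in\Big(1,\frac32\Big].$$

Equation (6), with $v=\bar y$ and $z=(\rho-\eta)d$, gives $s\le4k\exp(-(\rho-\eta)^2d/(4u))$. Hence

$$\zeta<r,\qquad u\ge\frac{(\rho-\eta)^2}{4(r-\zeta)}. \tag{11}$$

The term lies below $F$ in every row of $S$, including the row where the bound (7) is smallest. Let $\psi(y)=\min_{x\in S}\langle x,y\rangle$. Since $\langle x,\bar y\rangle\le(\rho+\eta)d$ on $S$, we obtain

$$\tau g(y)\le sd\,\exp\Big(\frac{\rho^2d}2+(\varepsilon+\rho\eta)d+\rho\,\psi(y-\bar y)\Big).$$

Taking logarithms and integrating against $\nu$ gives

$$\log\tau+D\le\log(sd)+\frac{\rho^2d}2+(\varepsilon+\rho\eta)d+\rho\,\mathbb E_\nu\psi(y-\bar y). \tag{12}$$

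Because $\nu$ has mean $\bar y$, we have $\mathrm{KL}(\nu\|\mathcal N(\bar y,I_d))=D-ud$. The function $\psi$ is $\sqrt d$-Lipschitz, and (F3) gives $\mathbb E_\gamma\psi\le-d\sqrt\zeta+o(d)$. Applying (F1) and (F2) with $\theta=\rho/t$ yields

$$\rho\,\mathbb E_\nu\psi(y-\bar y)\le t(D-ud)-\rho d\sqrt\zeta+\frac{\rho^2d}{2t}+o(d).$$

Substituting this into Eq. (12), we find

$$\frac{\log\tau-(t-1)(D-\log s)}d\le t(\zeta-u)+\frac{\rho^2}2\Big(1+\frac1t\Big)-\rho\sqrt\zeta+O(\eta)+o(1), \tag{13}$$

where the constant in $O(\eta)$ is absolute.

We now check that the right side is negative. Put $\xi=(1-\zeta/0.023)_+\in[0,1]$. Then

$$\zeta-\frac{\rho^2}{4(r-\zeta)}=0.003-\frac{(0.023-\zeta)^2}{0.043-\zeta}\le0.003-0.0123\,\xi^2.$$

With $\beta=(1-\eta/\rho)^2$, Eq. (11) therefore implies

$$\zeta-u\le\beta(0.003-0.0123\,\xi^2)+(1-\beta)\zeta\le0.003-0.0123\,\xi^2+O(\eta).$$

Moreover,

$$\rho\sqrt\zeta\ge0.00606\sqrt{1-\xi}\ge0.00606-0.00303(\xi+\xi^2).$$

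Up to $O(\eta)+o(1)$, the right side of Eq. (13) is thus at most

$$\Phi(t)=t(0.003-0.0123\,\xi^2)+0.0008(1+1/t)-0.00606+0.00303(\xi+\xi^2).$$

This function is convex in $t$. Maximizing over $\xi$ at the two endpoints gives

$$\Phi(1)=-0.00146+0.00303\,\xi-0.00927\,\xi^2<-10^{-3},$$

$$\Phi(\tfrac32)\le-0.000226+0.00303\,\xi-0.01542\,\xi^2<-7\cdot10^{-5}.$$

Fix $\eta$ so that the total $O(\eta)$ error is below $10^{-5}$. For large $k$, Eq. (13) then gives $\log\tau\le(t-1)(D-\log s)$, that is,

$$(q-1)\log\tau\le\frac{D-\log s}2.$$

By Eq. (10), $\|T\|_F\ge\tau^q/d$. This proves Eq. (9) and the theorem. ∎

### E. Proof of Theorem 3

*1) Upper bound:* The operator norm is at most the $\ell_{2,1}$-norm. Hence every row $h$ of $\prod_iA_i$ satisfies $\|h\|_L\le\|A_N\|_L\prod_{i<N}\|A_i\|_{2,1}$, and Lemma 1(ii) gives $\omega\|h\|_L^{1/\omega}\le P$. Write the product as the sum of its $m$ rows and apply Lemma 1(iii). This proves (i).

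*2) Lower bound:* Let $k=m-1$ and take $M=BC$ from Theorem 4. Applying Lemma 1(ii) to $(I_k,\dots,I_k,B,C)$ gives

$$P_{\rm deep}(M)\le\omega\big(k^{N-1}k^{1/2-0.0202}\big)^{1/\omega}=\omega\,k^{1-0.0202/\omega}. \tag{14}$$

Now take any flat nonnegative factorization of $M$, and let $P$ be its penalty with $L$ replaced by the identity. The set $I$ of rows of $A_1$ with norm at most $2P/k$ has $|I|\ge k/2$. The submatrix $A_{1,I}$ formed by these rows satisfies $\|A_{1,I}\|_F^2\le2P^2/k$. Also, $\mathrm{Tr}\,A_i\le P$ for $1<i<N$, and $\|A_N\|_F^2\le2P$.

Let $T_l$ be the rank-one terms of this factorization, restricted to $I$. Apply Hölder's inequality with exponent $2(N-1)$ for the two outer factors and $N-1$ for each middle factor. It gives

$$\Big(\sum_l\|T_l\|_F^{1/(N-1)}\Big)^{N-1}\le\|A_{1,I}\|_F\,\|A_N\|_F\prod_{i=2}^{N-1}\mathrm{Tr}\,A_i\le\frac{2P^\omega}{\sqrt k}.$$

By Theorem 4(ii) with $q=N-1$, the left side is at least $\big(c_0k/(2\log^3k)\big)^{N-1}$. Therefore $P_{\rm flat}(M)\ge k^{1-o(1)}$.

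Together with Eq. (14), Lemma 2 now provides a matrix $X$ with $m$ rows and $(p+1)n\le m^{O(1)}$ columns for which

$$G_{2,1}\ge k^{0.0202/\omega-o(1)}\ge m^{1/(50\omega)}=m^{1/(50N-25)}$$

whenever $m$ is sufficiently large. ∎
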